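# When Do Wasserstein Barycenters Pool Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycenter of $k$ populations of size $n$ summarizes $nk$ people. We ask whether it can be released under differential privacy as accurately as one population of size $nk$. For the $W_1$ cost, it can if and only if the dimension $d$ is at least $2$. For the $W_2^2$ cost, it can when $d=1$ or $d\ge8$, and it cannot in the plane. For $W_1$ with $d\ge2$ and $W_2^2$ with $d\ge8$, our polynomial-time algorithms have purely additive error $\tilde O((\varepsilon nk)^{-p/d})$ on arbitrary bounded data, and this exponent is optimal. The main tool is a construction of nearly optimal Kantorovich potentials that are stable under a change of one datapoint.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a published summary reveals about any one person. Its cost usually falls as more people are averaged. For example, the average of $k$ group means, each over $n$ people, needs only as much noise as one mean over $nk$ people.

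The Wasserstein barycenter (Agueh and Carlier, 2011) is the corresponding average for distributions. Gu et al. (2025) initiated its study under DP, with each person contributing one point to one of $k$ marginals. They propose it as a shared synthetic dataset for several countries, expecting that averaging over countries lowers the privacy cost.

Their guarantees leave open how far this is true. Their general algorithm privatizes each marginal separately, and its additive error $(\varepsilon n)^{-1/d}$ does not improve with $k$. Their bound that improves with both $n$ and $k$ requires clustered data and few output atoms. We therefore ask:

<p align="center"><i>Is the barycenter of k populations of size n as easy to privatize as one population of size nk?</i></p>

When the answer is yes up to logarithmic factors, we say that privacy *pools*.

**Contributions.** We work in fixed dimension and allow no multiplicative error.

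- For every $p\ge1$ and $d\ge2$, we give a polynomial-time $(\varepsilon,\delta)$-DP algorithm with excess cost $\tilde O((\varepsilon nk)^{-1/d})$; see Theorem 4.3.
- For $p=2$ and $d\ge8$, we improve this to $\tilde O((\varepsilon nk)^{-2/d})$; see Theorem 5.2.
- For $p=1$ and $p=2$ respectively, these algorithms give the minimax rate for outputs with $m\le n/2$ atoms; see Corollary 6.2.
- For $p=d\in\{1,2\}$, we show that pooling fails by a factor of $\sqrt k$, up to logarithms; see Theorem 6.3. This includes quadratic barycenters of planar data, the setting of the census experiments of Gu et al.

For $p=2$ and $3\le d\le7$, we do not decide the question.

## 2 Preliminaries

**Notation.** Let $N=nk$ and $\Omega=[0,1]^d$, and let $|\cdot|$ be the Euclidean norm. The symbols $\lesssim$ and $O$ hide constants depending on $p$ and $d$, and $\tilde O$ also hides powers of $\log(N/\delta)$. We write $T_\sharp\mu$ for a pushforward and $\mathrm{TV}$ for total variation distance. Norms and inner products of vectors are unnormalized, and $\|f\|_A^2=\langle f,Af\rangle$.

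**Definition 1 (DP).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all events $E$ and all neighboring datasets $\mathcal D,\mathcal D'$.

**Definition 2 (Wasserstein distance).** $W_p^p(\mu,\nu)$ is the minimum of $\int|x-y|^p\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. By duality, it equals the maximum of $\int\phi\,d\mu+\int\psi\,d\nu$ over *potentials* satisfying $\phi(x)+\psi(y)\le|x-y|^p$.

**Grids.** The cube $\Omega$ embeds isometrically in the torus $(\mathbb R/2\mathbb Z)^d$, whose metric we call $\rho$. For an integer $1/h\ge2$, let
$$Z=(h\mathbb Z/2\mathbb Z)^d,\qquad Y=Z\cap\Omega,\qquad Lf(z)=\sum_{z'\sim z}\big(f(z)-f(z')\big),\qquad A=L+h^2I,$$
where the sum is over the $2d$ grid neighbors of $z$. Let $G$ be the common diagonal entry of $A^{-1}$. Appendix B collects the standard facts we use.

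## 3 Problem statement

We use the privacy model of Gu et al. (2025). A dataset consists of $k$ multisets of $n$ points in $\Omega$, with empirical measures $\mu_1,\dots,\mu_k$. Two datasets are neighbors if one point of one multiset is replaced. Put
$$\operatorname{cost}(\nu)=\frac1k\sum_{i=1}^kW_p^p(\mu_i,\nu),\qquad \mathsf{OPT}=\min_{\nu\in\mathcal P(\Omega)}\operatorname{cost}(\nu).$$
The minimum is over all probability measures, with no limit on the number of atoms.

**Assumption 1.** Throughout, $0<\varepsilon\le1$, $0<\delta\le\varepsilon/100$ and $\varepsilon N\ge2$.

**Definition 3 (Pooling).** Let
$$R(n,k)=\inf_{\mathcal A}\ \sup_{\mathcal D}\ \mathbb E\big[\operatorname{cost}(\mathcal A(\mathcal D))-\mathsf{OPT}\big],$$
where $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms. Privacy *pools* for $(p,d)$ if $R(n,k)=\tilde O(R(N,1))$, uniformly in $n,k,\varepsilon,\delta$.

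The benchmark $R(N,1)$ is the best $W_p^p$ error of private synthetic data for $N$ people.

**Theorem 3.1.** *For $p=1$, privacy pools if and only if $d\ge2$. For $p=2$, it pools if $d=1$ or $d\ge8$, and does not pool if $d=2$.*

*Proof.* For the positive cases, compare Theorems 4.3 and 5.2 and Proposition 5.3 with the lower bound on $R(N,1)$ in Proposition 6.1. For the negative cases, take $\varepsilon=1/5$, $\delta=1/500$, $n=10k$ and $k\to\infty$ in Theorem 6.3. ∎

## 4 A stable potential approach

The cost is convex in the weights of $\nu$, and an average of optimal potentials is a subgradient. However, moving one person can change an optimal potential by a constant, so this subgradient has sensitivity of order $1/k$. To gain the factor $1/n$, we use approximate potentials.

**Definition 4 (Stable oracle).** Let $\Sigma$ be a fixed positive definite matrix, indexed by $Z$, with unit diagonal. A *$(\beta,S)$-oracle* maps an $n$-point empirical measure $\mu$ and a measure $\nu\in\mathcal P(Y)$ to a vector $\Psi(\mu,\nu)\in\mathbb R^Z$ such that:

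1. $W_p^p(\mu,\nu)-W_p^p(\mu,\nu')\le\langle\Psi(\mu,\nu),\nu-\nu'\rangle+\beta$ for all $\nu'\in\mathcal P(Y)$.
2. $\|\Psi(\mu,\nu)-\Psi(\mu',\nu)\|_{\Sigma^{-1}}\le S/n$ whenever $\mu,\mu'$ differ in one point.
3. $\max\Psi(\mu,\nu)-\min\Psi(\mu,\nu)\le B$ for a known $B$.

The parameter $B$ affects only the running time.

> **Algorithm 1** $\mathsf{PooledBarycenter}^{\varepsilon,\delta}$
>
> **Require:** marginals $\mu_1,\dots,\mu_k$ and a $(\beta,S)$-oracle $\Psi$
> 1. Set $\sigma=2S\sqrt{\log(1/\delta)}/(\varepsilon N)$, $T=\lceil B^2/\sigma^2\rceil$ and $\eta=\sqrt{\log|Y|}/(T\sigma)$.
> 2. For $t=1,\dots,T$:
>    - let $\nu_t(y)\propto\exp\big(-\eta\sum_{s<t}\tilde g_s(y)\big)$ for $y\in Y$;
>    - let $g_t=\frac1k\sum_i\Psi(\mu_i,\nu_t)$ and $\tilde g_t=g_t+\mathcal N(0,T\sigma^2\Sigma)$.
> 3. **Return** $\frac1T\sum_t\nu_t$.

**Lemma 4.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP, and its expected excess cost is*
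$$O\left(h+\beta+\frac{S\sqrt{\log(1/h)\log(1/\delta)}}{\varepsilon N}\right).$$
*For $p=2$, the first term can be replaced by $h^2$.*

The proof is in Appendix C.1. Our first oracle adds a Sobolev penalty to the dual problem:
$$D_\mu(f)=\langle f,\nu\rangle+\int\min_{y\in Y}\big(|x-y|^p-f(y)\big)\,d\mu(x),\qquad \Psi(\mu,\nu)=\arg\max_{f\in\mathbb R^Z}\ D_\mu(f)-\frac\lambda2\|f\|_A^2 .$$
The matching noise is a massive Gaussian free field, with $\Sigma=A^{-1}/G$.

**Proposition 4.2.** *This is an $(O(\lambda h^{2-d}),\,2G/\lambda)$-oracle with $B\lesssim\sqrt G\,h^{1-d/2}$.*

*Proof.* Let $(\phi_*,\psi_*)$ be optimal potentials on $\operatorname{supp}\mu\times Y$. The function $f_*(z)=\min_{x\in\operatorname{supp}\mu}(\rho(x,z)^p-\phi_*(x))$ is $O(1)$-Lipschitz and attains $\max D_\mu=W_p^p(\mu,\nu)$. Adding a constant does not change $D_\mu$, so by Lemma B.3(i) we may assume $\|f_*\|_A^2\lesssim h^{2-d}$.

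Comparing $f=\Psi(\mu,\nu)$ with $f_*$ gives
$$D_\mu(f)\ge W_p^p(\mu,\nu)-O(\lambda h^{2-d}),\qquad \|f\|_A\le\|f_*\|_A .$$
Property 1 follows because weak duality gives $W_p^p(\mu,\nu')\ge D_\mu(f)+\langle f,\nu'-\nu\rangle$. Property 3 follows from Lemma B.3(ii).

For property 2, let $f'=\Psi(\mu',\nu)$ and $w=f-f'$. Adding the strong concavity inequalities at the two maximizers gives
$$\lambda\|w\|_A^2\le(D_\mu-D_{\mu'})(f)-(D_\mu-D_{\mu'})(f')\le\frac2n\|w\|_\infty\le\frac{2\sqrt G}{n}\|w\|_A .$$
Hence $\|w\|_{\Sigma^{-1}}=\sqrt G\,\|w\|_A\le2G/(\lambda n)$. ∎

**Theorem 4.3.** *For every fixed $p\ge1$ and $d\ge2$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm with expected excess cost $\tilde O((\varepsilon nk)^{-1/d})$.*

*Proof.* Apply Lemma 4.1 and Proposition 4.2 with $1/h=\lceil(\varepsilon N)^{1/d}\rceil$ and $\lambda=h^{d-1}$. Since $G\lesssim\log(1/h)$, every error term is $\tilde O(h)$. Both $|Z|$ and $T$ are polynomial in $N$, and each oracle call is a convex quadratic program of polynomial size. ∎

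## 5 A heat flow approach

Now let $p=2$. The target is $\beta\approx h^2$ with $S\approx h^{2-d}$, whereas Proposition 4.2 gives $S\approx h^{-d}$ at this accuracy. Penalizing second derivatives is costly, because potentials have kinks wherever the transport map jumps.

We instead place the potential halfway along the transport, where its second derivatives can be controlled. Let $c(x,z)=2\rho(x,z)^2$ and
$$\Phi_\mu(f)=\int\min_{z\in Z}\big(c(x,z)-f(z)\big)\,d\mu(x)+\int\min_{z\in Z}\big(c(y,z)+f(z)\big)\,d\nu(y).$$
This function is concave, and its maximum is within $dh^2$ of $W_2^2(\mu,\nu)$. We start from a regularized maximizer and run a heat flow, driven by the supergradient of $\Phi_\mu$ with a strength that decreases linearly in time.

> **Algorithm 2** $\mathsf{HeatFlowPotential}$
>
> **Require:** an empirical measure $\mu$ and $\nu\in\mathcal P(Y)$
> 1. Set $J=h^{-2}$ and $\kappa_j=(J+1-j)h^{2-d}$ for $0\le j\le J$.
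> 2. Let $f_0=\arg\max_f\ \kappa_0\Phi_\mu(f)-\frac12\|f\|_A^2$.
> 3. For $j=1,\dots,J$, let $f_j=\arg\max_f\ \kappa_j\Phi_\mu(f)-\frac12\langle f,Lf\rangle-\frac12\|f-f_{j-1}\|_2^2$.
> 4. **Return** $\Psi(y)=\min_{z\in Z}\big(c(y,z)+f_J(z)\big)$ for $y\in Z$.

**Proposition 5.1.** *Let $d\ge2$ and $d_*=\max\{d,\,4+d/2\}$. Algorithm 2 is an oracle with $\Sigma=I$, $B=2d$ and*
$$\beta\lesssim h^2\log(1/h),\qquad S\lesssim h^{2-d_*}\log(1/h).$$

*Proof (sketch).* The $t$-th step from the end loses $O(h^2/t)$ in dual value. One person perturbs that step by $O(th^{2-d}/n)$ in $\ell_1$. The remaining steps diffuse this perturbation, so its $\ell_2$ norm gains a factor $t^{-d/4}$. The sum $\sum_tt^{1-d/4}$ is at most logarithmic exactly when $d\ge8$. Finally, a maximum principle bounds the Laplacian of $f_J$, which makes line 4 Lipschitz in $\ell_2$. The full proof is in Appendix C.2. ∎

**Theorem 5.2.** *For $p=2$ and fixed $d\ge2$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm with expected excess cost $\tilde O((\varepsilon nk)^{-2/d_*})$. For $d\ge8$, this is $\tilde O((\varepsilon nk)^{-2/d})$.*

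*Proof.* Apply Lemma 4.1 and Proposition 5.1 with $1/h=\lceil(\varepsilon N)^{1/d_*}\rceil$. Every error term is $\tilde O(h^2)$. There are polynomially many oracle calls, and each solves $J+1$ convex quadratic programs of polynomial size. ∎

On the line, the quadratic barycenter is an average of quantile functions, and a direct argument applies (Appendix C.3).

**Proposition 5.3.** *For $p=2$ and $d=1$, $R(n,k)\lesssim\log^3(\varepsilon N)/(\varepsilon N)$.*

## 6 Lower bounds

Identical marginals show that the pooled exponents are optimal. The next two statements are proved in Appendix C.4.

**Proposition 6.1.** *If $\varepsilon k\le1$, then $R(n,k)\gtrsim(\varepsilon N)^{-\min\{1,p/d\}}$. In particular, this bound always holds for $R(N,1)$.*

Gu et al. (2025) require the output to have $m$ equally weighted atoms. In that format we obtain matching bounds for every $k$.

**Corollary 6.2.** *Let $p=1$ and $d\ge2$, or $p=2$ and $d\ge8$, and let $m\le n/2$. Among $(\varepsilon,\delta)$-DP algorithms that output $m$ equally weighted atoms, the minimax excess over the unconstrained optimum $\mathsf{OPT}$ is*
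$$\tilde\Theta\big(\min\{m,\ \varepsilon nk\}^{-p/d}\big).$$
*It is attained in polynomial time.*

In low dimension, different marginals can be much harder than identical ones.

**Theorem 6.3.** *Let $k\ge4$ be a power of $4$ with $k\le\varepsilon n/2$. Suppose that $p=d=2$, or that $p=d=1$ and $\varepsilon\le1/5$. Then*
$$R(n,k)\gtrsim\frac1{\varepsilon n\sqrt k},\qquad\text{whereas}\qquad R(N,1)\lesssim\frac{\log^2(\varepsilon N)}{\varepsilon nk}.$$

*Proof (sketch).* In the plane, every marginal lives on the four corners of a square. It records the four quadrant masses of a hidden lattice measure around one of $k$ centers. The hidden measure is a barycenter, and every near-barycenter approximately reveals most of the $k$ individual tables. On the line, we make the median answer $k/2$ orthogonal majority queries. The full proof is in Appendix C.5. ∎

For $k\asymp\varepsilon n$, the barycenter therefore has error $\Omega((\varepsilon N)^{-3/4})$, while one population of the same total size has error $\tilde O((\varepsilon N)^{-1})$.

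## 7 Conclusion

Whether a barycenter pools privacy depends on the cost and the dimension. We settled the question for $p=1$ in every dimension, and for $p=2$ outside $3\le d\le7$.

Besides those five dimensions, three questions remain. We have not determined the exact rates for $p=d\in\{1,2\}$. Theorems 4.3 and 5.2 need $\delta>0$, unlike the coreset algorithm of Gu et al., and we do not know whether they hold under pure DP. Finally, when $\varepsilon k\gg1$ and the number of atoms is unrestricted, the error may be smaller than the pooled benchmark.

## Appendix A. Related work

The closest work is Gu et al. (2025). For clustered data, they state an additive error of $m^{3p/(4p+2)}d^{p/(4p+2)}(\varepsilon nk)^{-p/(2p+1)}$ plus the unclustered fraction. This is measured against the best $m$-atom barycenter and comes with a multiplicative factor. They give no lower bounds.

A generic baseline is to apply the exponential mechanism for convex losses (Bassily et al., 2014) to the weights on a grid. For $p\in\{1,2\}$, this has error $\tilde O(h^p+h^{-d}/(\varepsilon N))$, which is $\tilde O((\varepsilon N)^{-p/(d+p)})$ at the best $h$. It misses the pooled rate by a polynomial factor.

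The case $k=1$ is private synthetic data (Boedihardjo et al., 2024; He et al., 2023; see also Ding et al., 2026). Our bounds on $R(N,1)$ use standard arguments from that literature. Lalanne et al. (2026) estimate transport maps privately under smoothness assumptions, and Rodríguez-Vítores et al. (2025) privatize gradients of one-dimensional and sliced distances.

Stability theorems for exact potentials require a regular source measure (Delalande and Mérigot, 2023; Han and Zhu, 2026). The latter work uses a heat kernel to soften the $c$-transform, which is a different construction from our flow. Li et al. (2026) use the Sobolev geometry of the dual problem for non-private estimation of barycenters of smooth densities.

Several of our ingredients are borrowed:

- Algorithm 1 combines descent on barycenter weights (Cuturi and Doucet, 2014) with noisy mirror descent (Talwar et al., 2014).
- Stability through strong convexity, with noise matched to a Hilbert norm, follows Chaudhuri et al. (2011) and Hall et al. (2013).
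- The heat flow analysis draws on $L^1$ contraction in optimal transport (Jacobs et al., 2020), Laplacian bounds for potentials at intermediate times (Gigli and Mosconi, 2015), and the smoothing argument of Nash (1958). Its last step is a discrete Alexandrov–Bakelman–Pucci count.
- The lower bounds use Assouad's method, the interchanges of Ryser (1957), and reconstruction from linear queries (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008).

## Appendix B. Additional preliminaries and lemmata

**Lemma B.1** (Bun and Steinke, 2016). *Suppose $T$ vectors are released adaptively, each with independent $\mathcal N(0,T\sigma^2\Sigma)$ noise. Suppose each has $\|\cdot\|_{\Sigma^{-1}}$-sensitivity at most $\Delta$, given the earlier releases. Then the transcript is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\,\delta)$-DP, where $\varrho=\Delta^2/(2\sigma^2)$.*

**Lemma B.2.** *If $\mathcal D,\mathcal D'$ differ in $g$ points, the output laws of an $(\varepsilon,\delta)$-DP algorithm on them are within total variation distance $\tau_g=g(\tanh(\varepsilon/2)+\delta)$. If two nonnegative losses satisfy $\ell+\ell'\ge\Delta$ at every output, then $\mathbb E_{\mathcal D}\ell+\mathbb E_{\mathcal D'}\ell'\ge(1-\tau_g)\Delta$.*

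*Proof.* For neighbors, add the inequalities $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E^c)\le e^\varepsilon P(E^c)+\delta$. This gives $P(E)-P'(E)\le\tanh(\varepsilon/2)+\delta$, and the triangle inequality gives $\tau_g$. For the last claim, integrate $\ell+\ell'$ against $P\wedge P'$. ∎

**Lemma B.3.** *Let $d\ge2$ and $w\in\mathbb R^Z$.*

- *(i) If $w$ is $O(1)$-Lipschitz and vanishes somewhere, then $\|w\|_A^2\lesssim h^{2-d}$.*
- *(ii) $\|w\|_\infty\le\sqrt G\,\|w\|_A$, and $1\lesssim G\lesssim\log(1/h)$.*
- *(iii) For $\theta\ge h^2$, $\langle w,Lw\rangle\ge\theta\big(\|w\|_2^2-\theta^{d/2}\|w\|_1^2\big)$.*
- *(iv) For every superlevel set $U=\{w>t\}$, $\sum_{z\in U}Lw(z)\ge0$.*

*Only the upper bound on $G$ uses $d\ge2$.*

*Proof.* (i) Each of the $O(h^{-d})$ vertices and edges contributes $O(h^2)$.

(ii) The first inequality is Cauchy–Schwarz. The characters of $Z$, indexed by $\omega\in\mathbb Z^d\cap(-1/h,1/h]^d$, diagonalize $L$. The eigenvalues satisfy
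$$4h^2|\omega|^2\le\lambda_\omega=\sum_l4\sin^2(\pi h\omega_l/2)\le4d .$$
Hence
$$1\lesssim G=\frac1{|Z|}\sum_\omega\frac1{h^2+\lambda_\omega}\lesssim h^{d-2}\sum_\omega\frac1{1+|\omega|^2}\lesssim\log(1/h).$$

(iii) At most $(1+\sqrt\theta/h)^d\le|Z|\theta^{d/2}$ eigenvalues lie below $\theta$. Each orthonormal Fourier coefficient of $w$ has squared modulus at most $\|w\|_1^2/|Z|$.

(iv) Edges inside $U$ cancel, and edges leaving $U$ contribute positively. ∎

**Lemma B.4.** *Let $\mu,\nu\in\mathcal P(\Omega)$, and let $\hat\nu_m$ be the empirical measure of $m$ independent samples from $\nu$.*

- *(i) (Weed and Bach, 2019.) If $\mathcal Q_j$ is the partition into dyadic cubes of side $2^{-j}$, then for every $\ell\ge1$,*
$$W_p^p(\mu,\nu)\lesssim2^{-\ell p}+\sum_{j=1}^\ell2^{-jp}\sum_{Q\in\mathcal Q_j}|\mu(Q)-\nu(Q)|.$$
- *(ii) (Fournier and Guillin, 2015.) For $d\ge2$, $\mathbb EW_1(\nu,\hat\nu_m)\lesssim m^{-1/d}\log(1+m)$.*
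- *(iii) (Chizat et al., 2020.) For $d\ge5$, $\mathbb E\sup_g|\int g\,d(\hat\nu_m-\nu)|\lesssim m^{-2/d}$, where $g$ ranges over convex $1$-Lipschitz functions.*

## Appendix C. Deferred proofs

### C.1 Proof of Lemma 4.1

**(Privacy)** The measure $\nu_t$ is determined by the earlier releases. Given these, $g_t$ has sensitivity at most $S/N$ by property 2. Lemma B.1 applies with $\varrho=\varepsilon^2/(8\log(1/\delta))$, and the resulting privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$.

**(Utility)** Let $V_t=\log\sum_{y\in Y}\exp(-\eta\sum_{s\le t}\tilde g_s(y))$. Jensen's inequality, the Gaussian moment generating function and Hoeffding's lemma give
$$\mathbb E[V_t-V_{t-1}\mid\text{past}]\le\log\langle\nu_t,e^{-\eta g_t}\rangle+\tfrac12\eta^2T\sigma^2\le-\eta\langle g_t,\nu_t\rangle+\eta^2T\sigma^2,$$
where we used $B^2\le T\sigma^2$.

Fix $\nu'\in\mathcal P(Y)$. We have $V_0=\log|Y|$ and $\mathbb EV_T\ge-\eta\,\mathbb E\sum_t\langle g_t,\nu'\rangle$. Therefore
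$$\mathbb E\,\frac1T\sum_t\langle g_t,\nu_t-\nu'\rangle\le\frac{\log|Y|}{\eta T}+\eta T\sigma^2=2\sigma\sqrt{\log|Y|}.$$
By convexity of the cost and property 1, the output has expected cost at most $\operatorname{cost}(\nu')+\beta+2\sigma\sqrt{\log|Y|}$.

To choose $\nu'$, take an optimal barycenter and split the mass at each point among the corners of its grid cell, preserving the mean. This raises each transport cost by $O(h)$. For $p=2$ it adds only the rounding variance, which is at most $dh^2/4$. ∎

### C.2 Proof of Proposition 5.1

Put $K=4dh^2$, and write $\xi(U)=\sum_{z\in U}\xi(z)$ for a vector $\xi$. Since $0\le c\le2d$, property 3 holds with $B=2d$.

**Step 1: supergradients.** Every supergradient of $\Phi_\mu$ at $f$ has the form
$$\xi=\sum_y\nu(y)\,b_y-\frac1n\sum_xa_x .$$
Here $x$ runs over the $n$ datapoints, $a_x$ is a probability vector on the minimizers of $c(x,\cdot)-f$, and $b_y$ is a probability vector on the minimizers of $c(y,\cdot)+f$. In particular, $\xi(Z)=0$. We need two further facts.

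First, suppose $z$ minimizes $c(x,\cdot)+g$ for some $g\in\mathbb R^Z$, and let $u\in\mathbb R^d$ be a shortest representative of $z-x$. Since $c(x,z\pm he_l)\le2|u\pm he_l|^2$, we have
$$g(z\pm he_l)-g(z)\pm4hu_l+2h^2\ge0\qquad(l=1,\dots,d).\tag{1}$$
Summing these inequalities gives $Lg(z)\le K$. Taking $g=\pm f$ yields
$$\xi(z)>0\ \Rightarrow\ Lf(z)\le K,\qquad\qquad \xi(z)<0\ \Rightarrow\ Lf(z)\ge-K.\tag{2}$$

Second, let $\xi\in\partial\Phi_\mu(f)$, $\xi'\in\partial\Phi_{\mu'}(f')$ and $U=\{f-f'>t\}$. Then
$$\xi(U)-\xi'(U)\le\begin{cases}0&\text{if }\mu=\mu',\\ 1/n&\text{if }\mu,\mu'\text{ differ in one point.}\end{cases}\tag{3}$$
To see this, let $z$ minimize $c(x,\cdot)-f$ and let $z'$ minimize $c(x,\cdot)-f'$. Adding the two minimality inequalities gives $(f-f')(z)\ge(f-f')(z')$. Thus $a'_x(U)>0$ forces $a_x(U)=1$, and so $a_x(U)\ge a'_x(U)$ for every common datapoint. In the same way, $b_y(U)\le b'_y(U)$. A replaced datapoint contributes at most $1/n$.

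Set $v_0=h^2f_0$, and $v_j=f_j-f_{j-1}$ for $j\ge1$. The optimality conditions of Algorithm 2 are
$$v_j+Lf_j=\kappa_j\xi_j,\qquad \xi_j\in\partial\Phi_\mu(f_j),\qquad 0\le j\le J.\tag{4}$$

**Step 2: accuracy.** Let $(\phi_*,\psi_*)$ be optimal potentials on $\operatorname{supp}\mu\times Y$, and put $f_*(z)=\min_{x\in\operatorname{supp}\mu}(c(x,z)-\phi_*(x))$. Then $c(x,\cdot)-f_*\ge\phi_*(x)$. Since $c(x,z)+c(y,z)\ge|x-y|^2$, also $c(y,\cdot)+f_*\ge\psi_*(y)$. Hence $\Phi_\mu(f_*)\ge W_2^2(\mu,\nu)$.

The function $f_*$ is $O(1)$-Lipschitz, and adding constants does not change $\Phi_\mu$. So we may assume $\|f_*\|_A^2\lesssim h^{2-d}$. As $\kappa_0\ge h^{-d}$, comparison with $f_*$ gives
$$\Phi_\mu(f_0)\ge W_2^2(\mu,\nu)-O(h^2).$$
For $j\ge1$, concavity, (4) and (2) give
$$\Phi_\mu(f_j)-\Phi_\mu(f_{j-1})\ge\langle\xi_j,v_j\rangle\ge\sum_z\big(\kappa_j\xi_j(z)^2-K|\xi_j(z)|\big)\ge-\frac{|Z|K^2}{4\kappa_j}=-O\Big(\frac{h^2}{J+1-j}\Big).$$
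Summing over $j$, we get $\Phi_\mu(f_J)\ge W_2^2(\mu,\nu)-O(h^2\log(1/h))$.

For $x\in\Omega$ and $y\in Y$, a grid point $z$ nearest to their midpoint satisfies $c(x,z)+c(y,z)\le|x-y|^2+dh^2$. Therefore
$$\min_z\big(c(x,z)-f_J(z)\big)+\Psi(y)\le|x-y|^2+dh^2 .$$
Integrating against an optimal coupling of $\mu$ and $\nu'$ gives $\Phi_\mu(f_J)+\langle\Psi,\nu'-\nu\rangle\le W_2^2(\mu,\nu')+dh^2$. This proves property 1.

**Step 3: a maximum principle.** We show by induction that $v_j\le K$ for all $j$.

Summing (4) over $Z$ shows that $f_0$ has mean zero. If $f_0\ne0$, then at a maximizer $z$ of $f_0$ we have $\kappa_0\xi_0(z)=h^2f_0(z)+Lf_0(z)>0$. So $z$ minimizes $c(y,\cdot)+f_0$ for some $y$, which implies $f_0(z)\le2d+\min f_0\le2d$. Thus $v_0\le K$.

Now let $j\ge1$ and $U=\{v_j>K\}$. On $U$ we have $\xi_j\ge0$, since $\xi_j(z)<0$ would give $v_j(z)<K$ by (2) and (4). Subtracting consecutive instances of (4) gives
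$$v_j-v_{j-1}=-Lv_j+\kappa_{j-1}(\xi_j-\xi_{j-1})-(\kappa_{j-1}-\kappa_j)\xi_j .$$
Each of the three terms on the right has a nonpositive sum over $U$. For the first this is Lemma B.3(iv), for the second it is (3), and for the third it follows from $\kappa_{j-1}\ge\kappa_j$. By induction, the left side is strictly positive on $U$. Hence $U$ is empty.

It follows that
$$Lf_J\ge-K\quad\text{on }Z.\tag{5}$$
Indeed, where $\xi_J<0$ this is (2), and elsewhere $Lf_J=\kappa_J\xi_J-v_J\ge-K$.

**Step 4: stability of $f_J$.** Let $\mu,\mu'$ differ in one point. For $0\le s\le J+1$, let $(f^{(s)}_j)_j$ be the run that uses $\mu'$ in steps $j<s$ and $\mu$ in steps $j\ge s$. Fix $s\le J$, and put $w_j=f_j^{(s)}-f_j^{(s+1)}$. Then $w_j=0$ for $j<s$.

Subtract the equations (4) for these two runs, and sum over $\{w_j>0\}$ and over $\{w_j<0\}$. Lemma B.3(iv) and (3) give
$$\|w_s\|_1\le\begin{cases}2\kappa_s/n,&s\ge1,\\ 2J\kappa_0/n,&s=0,\end{cases}\qquad\qquad\|w_j\|_1\le\|w_{j-1}\|_1\quad(j>s).\tag{6}$$

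For $j>s$, both runs use the same concave function $\Phi_\mu$. Pairing the difference of their equations with $w_j$ gives $\|w_j\|_2^2+\langle w_j,Lw_j\rangle\le\langle w_j,w_{j-1}\rangle$. Hence
$$\|w_j\|_2^2+2\langle w_j,Lw_j\rangle\le\|w_{j-1}\|_2^2 .$$
Write $E_t=\|w_{s+t}\|_2^2$. By Lemma B.3(iii) and (6), for every $t\ge1$ and $\theta\ge h^2$,
$$(1+2\theta)E_t\le E_{t-1}+2\theta^{1+d/2}\|w_s\|_1^2 .$$
Choose $\theta$ so that $1+2\theta=(1+1/t)^d$. Then $h^2\le1/t\le\theta\lesssim1/t$, because $t\le J$ and $d\ge2$. Multiplying by $t^d$ yields
$$(t+1)^dE_t\le t^dE_{t-1}+O(t^{d/2-1})\|w_s\|_1^2 .$$
Since $E_0\le\|w_s\|_1^2$, telescoping gives $E_t\lesssim(t+1)^{-d/2}\|w_s\|_1^2$.

Take $t=J-s$, use (6), and sum over $s$. The final iterates $f_J,f_J'$ of the runs on $\mu$ and $\mu'$ satisfy
$$\|f_J-f_J'\|_2\lesssim\frac{h^{2-d}}n\Big(J^{2-d/4}+\sum_{t=1}^Jt^{1-d/4}\Big)\lesssim\frac{h^{2-d_*}\log(1/h)}n .\tag{7}$$

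**Step 5: stability of $\Psi$.** Suppose $Lf\ge-K$. We claim that each $z$ minimizes $c(y,\cdot)+f$ for at most $3^d$ points $y\in Z$.

Each such $y$ gives a distinct vector $u\in h\mathbb Z^d$ satisfying (1) with $g=f$. This confines $4hu_l\in4h^2\mathbb Z$ to an interval that does not depend on $y$ and has length
$$\ell_l=f(z+he_l)+f(z-he_l)-2f(z)+4h^2\ge0 .$$
The lengths sum to $K-Lf(z)\le8dh^2$. By the AM–GM inequality, there are at most $\prod_l(1+\ell_l/(4h^2))\le3^d$ possible vectors $u$. This proves the claim.

By (5), the claim applies to every $f$ on the segment from $f_J'$ to $f_J$. Along this segment, $\min_z(c(y,z)+f(z))$ is piecewise linear. Its derivative is $(f_J-f_J')(z(y))$, where $z(y)$ is a current minimizer. By the claim, the vector of these derivatives has $\ell_2$ norm at most $3^{d/2}\|f_J-f_J'\|_2$. Integrating along the segment and using (7) proves property 2. ∎

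### C.3 Proof of Proposition 5.3

Let $\bar q$ be the average of the quantile functions of the $\mu_i$. A measure with quantile function $q$ has excess cost $\int_0^1(q-\bar q)^2$. Replacing one point moves $\mu_i$ by at most $1/n$ in $W_1$, so it moves $\bar q$ by at most $1/N$ in $L^1$.

**(Privacy)** Let $\ell=\lceil\log_2(\varepsilon N)\rceil$. Release $\int_I\bar q$ for every dyadic interval $I$ of levels $0,\dots,\ell$, with Laplace noise of scale $(\ell+1)/(\varepsilon N)$. This is $\varepsilon$-DP.

**(Utility)** The largest noise magnitude $M$ satisfies $\mathbb EM\lesssim\ell^2/(\varepsilon N)$. Consider nondecreasing functions into $[0,1]$ that are constant on the finest intervals. Output a function $q$ in this class that minimizes the largest discrepancy from the released values.

The function of cell averages of $\bar q$ is a candidate, so $|\int_I(q-\bar q)|\le2M$ for all $I$. Thus $\Gamma(t)=\int_0^t(q-\bar q)$ satisfies $\|\Gamma\|_\infty\le2(\ell+1)M+2^{-\ell}$. The function $q-\bar q$ is bounded by $1$ and has variation at most $2$. Integration by parts gives $\int(q-\bar q)^2\le3\|\Gamma\|_\infty$, and taking expectations completes the proof. ∎

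### C.4 Proofs of Proposition 6.1 and Corollary 6.2

Suppose all marginals equal a measure $\mu$ supported on a set of sites with pairwise distances at least $\Delta$. Let $P$ map each point to a nearest site. Then $\mathsf{OPT}=0$ and
$$\operatorname{cost}(\nu)\ge(\Delta/2)^p\,\mathrm{TV}(\mu,P_\sharp\nu).\tag{8}$$

*Proof of Proposition 6.1.* Let $r=\lfloor1/(\varepsilon k)\rfloor$, and let $M$ be an integer with $1\le M\le n/r$. Choose sites $x_0,\dots,x_M$ with $\Delta\gtrsim M^{-1/d}$. For uniform $\theta\in\{0,1\}^M$, every marginal has $r\theta_a$ points at $x_a$ for each $a\ge1$, and its remaining points at $x_0$.

Flipping $\theta_a$ changes $rk\le1/\varepsilon$ points, and $\tau_{rk}\le0.51$. Apply Lemma B.2 to the loss $|\mu(x_a)-P_\sharp\nu(x_a)|$ and sum over $a$. By (8), the expected cost is $\gtrsim M^{1-p/d}r/n$. Now take $M=1$ or $M=\lfloor n/r\rfloor$. ∎

*Proof of Corollary 6.2.* For the upper bound, draw $m$ independent samples from the output $\nu$ of Theorem 4.3 or 5.2. For $p=1$, apply Lemma B.4(ii). For $p=2$, duality gives
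$$W_2^2(\mu_i,\hat\nu_m)-W_2^2(\mu_i,\nu)\le\int\psi\,d(\hat\nu_m-\nu),$$
where $\psi(y)=\min_x(|x-y|^2-\phi(x))$ is an optimal potential for $(\mu_i,\hat\nu_m)$. Both $|y|^2$ and $|y|^2-\psi(y)$ are convex and $O(1)$-Lipschitz on $\Omega$, so Lemma B.4(iii) applies.

For the lower bound, if $\varepsilon N<m$ then $\varepsilon k<1$, and Proposition 6.1 applies. Otherwise, spread $n$ points as evenly as possible over $2m$ sites with $\Delta\gtrsim m^{-1/d}$. Each site has mass at least $1/(4m)$, and $P_\sharp\nu$ misses at least $m$ sites. By (8), the cost is $\gtrsim m^{-p/d}$. ∎

### C.5 Proof of Theorem 6.3

**The plane.** Rescale the domain to $[-1,1]^2$, which changes costs by a constant factor. Let $q=\sqrt k$. Define
$$s_j=-1+\frac{2j}q\quad(0\le j\le q),\qquad t_a=\frac{s_{a-1}+s_a}2\quad(1\le a\le q),\qquad \Lambda=\{s_0,\dots,s_q\}^2 .$$
For $1\le a,b\le q$, let $P_{ab}(y)=(\operatorname{sgn}(y_1-t_a),\operatorname{sgn}(y_2-t_b))$, with $\operatorname{sgn}0=1$.

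*Construction.* Let $r=\max\{1,\lfloor1/(2\varepsilon)\rfloor\}$, so that $1/(4\varepsilon)\le r\le1/\varepsilon$ and $2rk\le n$. For $\theta\in\{\pm1\}^{q\times q}$, define an $n$-point measure $\nu_\theta$ on $\Lambda$ as follows.

- If $\theta_{ab}=1$, add $r$ points at each of $(s_{a-1},s_{b-1})$ and $(s_a,s_b)$.
- If $\theta_{ab}=-1$, add $r$ points at each of $(s_{a-1},s_b)$ and $(s_a,s_{b-1})$.
- Put the remaining $n-2rk$ points at $(s_0,s_0)$.

The dataset consists of the $k$ marginals $\mu_{ab}=(P_{ab})_\sharp\nu_\theta$, each supported on $\{\pm1\}^2$.

Flipping $\theta_{ab}$ replaces $2r$ points of $\mu_{ab}$ and moves it by exactly $2r/n$ in total variation. It changes no other marginal. Indeed, for $(a',b')\ne(a,b)$, one coordinate of $P_{a'b'}$ is constant on the four affected sites, and the flip preserves the distribution of the other coordinate.

*Near-barycenters reveal the marginals.* We claim that for every $\nu$,
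$$\operatorname{cost}(\nu)-\mathsf{OPT}\ge\frac1{4q}\cdot\frac1k\sum_{a,b}\mathrm{TV}\big(\mu_{ab},(P_{ab})_\sharp\nu\big).\tag{9}$$
For $x\in\{\pm1\}$ and real $s,t$, we have the identity
$$(x-s)^2=(1-2xt)+\big(s^2-2|s-t|\big)+4|s-t|\,\mathbf 1\{x\ne\operatorname{sgn}(s-t)\}.$$
Moreover, $s^2-\frac2q\sum_a|s-t_a|$ and $\min_j(s-s_j)^2$ differ by a constant. This is because both are continuous and have derivative $2(s-s_j)$ wherever $s_j$ is the unique nearest lattice value. Therefore
$$\operatorname{cost}(\nu)=C+\int\operatorname{dist}(y,\Lambda)^2\,d\nu+\frac4k\sum_{a,b}e_{ab},$$
where $C$ does not depend on $\nu$, and $e_{ab}$ is the minimum over couplings $\pi$ of $\mu_{ab}$ and $\nu$ of
$$\int\Big(|y_1-t_a|\,\mathbf 1\{x_1\ne P_{ab}(y)_1\}+|y_2-t_b|\,\mathbf 1\{x_2\ne P_{ab}(y)_2\}\Big)\,d\pi .$$
The two nonnegative terms in the cost vanish at $\nu_\theta$. Hence $\nu_\theta$ is a barycenter and $C=\mathsf{OPT}$.

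Under a minimizing coupling,
$$\mathrm{TV}\big(\mu_{ab},(P_{ab})_\sharp\nu\big)\le\pi\big(x\ne P_{ab}(y)\big)\le2q\,e_{ab}+\nu\big(|y_1-t_a|<\tfrac1{2q}\big)+\nu\big(|y_2-t_b|<\tfrac1{2q}\big).$$
A coordinate lies within $1/(2q)$ of at most one threshold. If it does, it is at distance at least $1/(2q)$ from every $s_j$. So the last two terms average over $(a,b)$ to at most $4q\int\operatorname{dist}(y,\Lambda)^2\,d\nu$. This proves (9).

*Conclusion.* We have $\tau_{2r}\le0.51$ when $\varepsilon\le1/2$, and $\tau_{2r}\le2\tanh(1/2)+0.02<0.95$ otherwise. Take $\theta$ uniform, and apply Lemma B.2 to the flip of $\theta_{ab}$. The $(a,b)$ term of the sum in (9) has expectation at least $0.05\,r/n$. The expected excess cost is therefore $\gtrsim r/(nq)\gtrsim1/(\varepsilon n\sqrt k)$.

**The line.** Let $M=k/2$, and let $H$ be an $M\times M$ Hadamard matrix, which exists because $M$ is a power of $2$. Put $r=\lfloor1/(5\varepsilon)\rfloor\ge1/(10\varepsilon)$ and $I_a=[(a-1)/M,\,a/M]$ for $1\le a\le M$.

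*Construction.* A *block* consists of $r$ coincident points. Given $\theta\in\{\pm1\}^M$, the marginal indexed by $(i,b)\in\{1,\dots,M\}\times\{\pm1\}$ contains the following.

- Two blocks for each $a$. If $b=H_{ia}$, there is one at each endpoint of $I_a$. Otherwise both are at the left endpoint for odd $i$, and both are at the right endpoint for even $i$.
- One extra block, at $0$ if $b\theta_i=-1$ and at $1$ otherwise.
- The remaining $n-(2M+1)r\ge0$ points, at $1$.

Flipping $\theta_i$ changes $2r$ points, and $\tau_{2r}\le1/4$.

*The excess cost.* Consider quantile levels in $U_a=((2a-1)r/n,\,2ar/n)$. At these levels, a marginal's quantile is the position of its first block for $I_a$ if its extra block is at $0$, and of its second block otherwise. So all $k$ quantiles are endpoints of $I_a$.

The marginals with $b\ne H_{ia}$ split evenly between the two endpoints. The marginal $(i,H_{ia})$ is at the right endpoint exactly when $H_{ia}\theta_i=1$. Thus the number at the right endpoint minus the number at the left is $X_a=\sum_iH_{ia}\theta_i$.

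On the line, $W_1$ is the $L^1$ distance between quantile functions. Their pointwise lower median is again a quantile function, so $\mathsf{OPT}$ is the integral of the pointwise minimum cost.

At a level in $U_a$, projecting a candidate point onto $I_a$ does not increase its cost. The point at offset $\zeta/(2M)$ from the center of $I_a$, with $|\zeta|\le1$, has cost $(1-\zeta X_a/k)/(2M)$. Let $\zeta_a\in[-1,1]$ be the average of $\zeta$ over $U_a$ for the projected quantiles of the output $\nu$. Then
$$\operatorname{cost}(\nu)-\mathsf{OPT}\ge\frac r{2nMk}\sum_a\big(|X_a|-\zeta_aX_a\big).$$

*Conclusion.* Take $\theta$ uniform. Since $\mathbb EX_a^2=M$ and $\mathbb EX_a^4\le3M^2$, Hölder's inequality gives $\mathbb E|X_a|\ge\sqrt{M/3}$.

Let $\bar\theta_i=\mathbb E[\theta_i\mid\nu]$. Then $\mathbb E|\bar\theta_i|$ is the total variation distance between the output laws given $\theta_i=1$ and given $\theta_i=-1$. By Lemma B.2, $\mathbb E\bar\theta_i^2\le\mathbb E|\bar\theta_i|\le1/4$. Since $\|H\zeta\|_2\le M$,
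$$\mathbb E\sum_a\zeta_aX_a=\mathbb E\langle\bar\theta,H\zeta\rangle\le\tfrac12M^{3/2}.$$
As $1/\sqrt3>1/2$, the expected excess cost is $\gtrsim r\sqrt M/(nk)\gtrsim1/(\varepsilon n\sqrt k)$.

**One population.** Let $p=d$ and $\ell=\lceil\log_2(\varepsilon N)\rceil$. Release $\mu(Q)$ for all dyadic cubes of levels $1,\dots,\ell$, with Laplace noise of scale $2\ell/(\varepsilon N)$. This is $\varepsilon$-DP.

Output a probability measure whose cube masses are closest to the released values in the weighted $\ell_1$ norm of Lemma B.4(i). Its distance from $\mu$ in that norm is at most twice the norm of the noise. Level $j$ has $2^{jd}$ cubes, each of weight $2^{-jd}$, so the noise has expected norm $2\ell^2/(\varepsilon N)$. Lemma B.4(i) now gives $R(N,1)\lesssim\log^2(\varepsilon N)/(\varepsilon N)$. ∎
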